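\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsthm,amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\bp{\mathbf{p}}
\newcommand\bq{\mathbf{q}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\eps{\varepsilon}
\newcommand\floor[1]{\left\lfloor #1 \right\rfloor}
\newcommand\med{\mathrm{med}}

\title{Binarization with Fewer Coins and Its Cost in Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A {\em binarization\/} reduces the extraction of unbiased bits from a
loaded die with $m$ faces to calls to an arbitrary binary extracting procedure.
Binarization trees do so with $m-1$ calls, no memory, and no loss in rate. We
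determine the cost of making only $k\le m-2$ calls, when the reduction is a
finite-state machine that has a free clock and may also output bits directly.
For every die whose faces all have positive probability, some entropy is lost,
and the least {\em state entropy\/} that permits a loss of at most $\eps$ bits
per roll is
\[
\frac{m-1-k}{2}\log_2\frac1\eps+O(1).
\]
The least number of memory bits, for a machine that is unbiased for all dice
but tuned to the given one, is the same up to $O(\log\log(1/\eps))$. In
particular, trees make the fewest calls among all finite-state binarizations
that preserve entropy. The lower bound combines a convexity argument with a
coupling, and the matching construction is a regenerative form of Elias's
method.
\end{abstract}

\section{Introduction}
An {\em $m$-extracting procedure\/} turns independent rolls of an $m$-faced die
into exactly unbiased bits without knowing the distribution
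$\bp=\langle p_0,\dots,p_{m-1}\rangle$ of the die. The oldest example is von
Neumann's rule for a coin~\cite{vN},
\begin{equation}\label{eq:vN}
01\mapsto0,\qquad 10\mapsto1,\qquad 00,\,11\mapsto\text{no output}.
\end{equation}
The procedures of Elias~\cite{Elias} and Peres~\cite{Peres} are {\em
asymptotically optimal}: their expected output per input symbol tends to the
entropy of the source.

Zhou and Bruck~\cite{ZB} showed that any binary procedure $\Psi$ can be used,
as a black box, on a die. Pae~\cite{Pae} showed that every binary tree with
$m$ leaves gives such a reduction. Each of its $m-1$ internal nodes acts as a
coin, the tosses of each coin are handed to $\Psi$, and the results are
concatenated. The reduction is {\em complete}, meaning that it preserves
asymptotic optimality. Trees have since been used to design Peres-style
recursions~\cite{Pae18} and to carry the Peres transform to larger
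alphabets~\cite{Garivier}.

A tree looks at one roll at a time and remembers nothing. In this paper we ask
how many of its $m-1$ calls can be saved by a reduction that has memory. We
allow any finite-state machine, with transitions that may depend on the time,
and we let it output some bits directly. We show that, on a die with positive
probabilities, not one call can be saved without losing entropy. If a loss of
$\eps$ bits per roll is accepted, then each saved call costs
$\frac12\log(1/\eps)$ bits of state entropy, and this is exact up to an additive
constant. Logarithms are to base 2.

For example, take a die with six faces, for which a tree needs five coins.
Suppose that only three are allowed. We can place a tree with three nodes over
the faces $2,3,4,5$. What it leaves unused is a die with the three faces 0, 1,
and ``other,'' which the machine must process by itself. We will see that it
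can do so with loss $\eps$ and state entropy $\log(1/\eps)+O(1)$.

It is not evident that this is the best use of three coins. The procedure
$\Psi$ has unlimited memory, and the machine may try to pass more of its work to
$\Psi$. It may send parities of rolls, as Peres's method does, or mix several
nodes in one coin, or change the meaning of a coin as time goes on. Our main
theorem shows that all such devices together save at most a constant number of
bits.

Earlier work on memory concerns procedures that call no black box.
Blume-Kohout, Croke, and Gottesman~\cite{BCG} implemented Elias's method on a
stream of $n$ tosses with $O(\log n)$ bits of memory, and pointed out that the
memory must grow if the entropy rate is to be reached. Our constructions are
built on their merging step. Zhou and Bruck~\cite{ZBstream} gave a streaming
version of Peres's method whose rate approaches the entropy as its memory
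increases. For the opposite problem, sampling a known distribution from fair
bits, Draper and Saad~\cite{DS} proved space lower bounds of order
$\log(1/\eps)$ by applying Diophantine approximation to cycles in the state
graph. Our lower bound has a different cause, namely that the bits must also be
unbiased for dice near $\bp$. It holds at every positive $\bp$, in the presence
of a clock and of the calls to $\Psi$.

\section{Extracting Procedures and Binarization with Memory}
\subsection{Extracting Procedures and Trees}
Write $[m]=\{0,\dots,m-1\}$, and let $\bq(x)=\prod_t q_{x_t}$ for a distribution
$\bq$ on $[m]$ and $x\in[m]^n$. A function $f\colon[m]^n\to\{0,1\}^*$ is {\em
$m$-extracting\/} if, for every $\bq$, its value on $n$ independent rolls is
uniformly distributed given its length. An $m$-extracting procedure is a
function on $[m]^*$ that is $m$-extracting for every $n$. An output of length
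$\ell$ has probability at most $2^{-\ell}$, so
\begin{equation}\label{eq:basic}
|f(x)|\le-\log\bq(x)\qquad\text{for all $x$ and all positive $\bq$.}
\end{equation}

An {\em equiprobable set\/} consists of all the rearrangements of one sequence.
We use three known facts, all stated in~\cite{Pae}. First, $f$ is extracting if
and only if its value on a uniform element of each equiprobable set is uniform
given its length. For the other two, take a binary tree whose leaves are the
faces of a die $X$. For an internal node $i$, let $\Phi_i(x)$ be the sequence
obtained from $x$ by writing 0 for a face in the left subtree of $i$, 1 for a
face in the right subtree, and nothing for the other faces. Pae's {\em structure
lemma\/} says that $x\mapsto(\Phi_i(x))_i$ maps each equiprobable set $S$
bijectively onto the product of the equiprobable sets $\Phi_i(S)$. The {\em leaf
entropy theorem\/} says that $H(X)=\sum_iP_iH(\pi_i)$, where $P_i$ is the
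probability that $X$ lies under $i$ and $\pi_i$ is the branching distribution
at $i$.

\subsection{Binarization with $k$ Coins}
\begin{definition}\label{def:bin}
Consider a machine with a finite state set $\cZ$ and a fixed initial state
$z_0$. At time $t$ it reads $x_t\in[m]$ and, as a function of
$(t,z_{t-1},x_t)$, chooses a state $z_t$ and appends a binary word to each of
$k+1$ tapes. The words have length at most a constant $B$. Let
$\Phi_0(x),\dots,\Phi_k(x)$ be the contents of the tapes after $x$ is read. The
machine is a {\em $k$-coin binarization\/} if, for every 2-extracting procedure
$\Psi$, the concatenation
\[
\Psi'(x)=\Phi_0(x)*\Psi(\Phi_1(x))*\dots*\Psi(\Phi_k(x))
\]
is an $m$-extracting procedure. It is {\em complete\/} if $\Psi'$ is
asymptotically optimal whenever $\Psi$ is.
\end{definition}

The binarizations of~\cite{Pae} are those with one state, no dependence on $t$,
$B=1$, and $\Phi_0$ empty. Definition~\ref{def:bin} also covers maps on blocks
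of rolls and all ordinary finite transducers.

Let $X_1,X_2,\dots$ be independent with distribution $\bp$, and let $Z_t$ be the
state at time $t$. The {\em loss\/} and the {\em state entropy\/} at $\bp$ are
\[
L_n=H(\bp)-\frac1n\,\E\,|\Psi'(X_1\dots X_n)|,\qquad
\mu=\sup_t H(Z_t).
\]
Thus $\mu$ measures the expected space needed to store the state, and it is at
most the number $\log|\cZ|$ of memory bits. From now on,
\[
0\le k\le m-2,\qquad d=m-1-k,\qquad 0<\eta\le 1/m .
\]

\begin{theorem}\label{thm:lower}
For every $k$-coin binarization, every 2-extracting procedure $\Psi$, and every
$\bp$ with $\min_jp_j\ge\eta$,
\[
\liminf_{n\to\infty}L_n\;\ge\;\frac{\eta^4}{15m^2}\,2^{-2\mu/d}
\;\ge\;\frac{\eta^4}{15m^2}\,|\cZ|^{-2/d}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
The following hold for all sufficiently small $\eps>0$, with the threshold and
the implied constants depending only on $m$ and $\eta$.
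\begin{enumerate}
\item[(a)] There is a $k$-coin binarization such that, for every $\bp$ with
$\min_jp_j\ge\eta$ and every asymptotically optimal $\Psi$,
\[
\limsup_{n\to\infty}L_n\le\eps\qquad\text{and}\qquad
\mu\le\frac d2\log\frac1\eps+O(1).
\]
\item[(b)] For each $\bp$ with $\min_jp_j\ge\eta$, there is a $k$-coin
binarization that has $\limsup L_n\le\eps$ at $\bp$ for every asymptotically
optimal $\Psi$, and
\[
\log|\cZ|\le\frac d2\log\frac1\eps+O\Bigl(\log\log\frac1\eps\Bigr).
\]
\end{enumerate}
\end{theorem}

Together the theorems give the formulas in the abstract. Since trees are
complete~\cite{Pae}, Theorem~\ref{thm:lower} also has the following consequence.

\begin{corollary}
The least number of coins in a complete finite-state binarization is $m-1$. With
fewer coins, the entropy rate is not attained at any die whose probabilities are
all positive.
\end{corollary}

\subsection{The Lower Bound}
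The idea is as follows. By \eqref{eq:basic}, the output on any sequence is no
longer than its ideal code length under any die. The $k$ coins can adapt to only
$k$ of the $m-1$ directions in which $\bp$ can be perturbed. We choose a small
random perturbation in the remaining $d$ directions. Then we construct an input
that leans toward the perturbed die, but on average uses each transition exactly
as often as the true input does. This input has a shorter code length, and the
saving is a lower bound on the loss. The less the state can reveal about the
perturbation, the more the input can be made to lean.

Fix a $k$-coin binarization and $\bp$ with $\min_jp_j\ge\eta$. For $x\in[m]^n$,
let $\ell=|\Phi_0(x)|$, and let $a_i$ and $b_i$ be the numbers of 0's and 1's in
$\Phi_i(x)$. For $\theta\in\R^k$, put
\[
G(\theta,x)=\ell+\sum_{i=1}^k
\bigl[(a_i+b_i)\log(1+2^{\theta_i})-b_i\theta_i\bigr].
\]
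The $i$th bracket is minus the logarithm of the probability of $\Phi_i(x)$ for a
coin with odds $2^{\theta_i}$. Hence \eqref{eq:basic} gives
\begin{equation}\label{eq:G}
|\Psi'(x)|\le G(\theta,x)\qquad\text{for all $\Psi$, $\theta$, and $x$.}
\end{equation}

Call the multiples of $\lceil\sqrt n\rceil$ in $\{1,\dots,n\}$ {\em
checkpoints}, and let $\sigma(x)$ be the list of the states at the checkpoints.
A {\em cell\/} is a nonempty set consisting of all $x\in[m]^n$ with a given
value of $\sigma(x)$. Call a random vector $W=(W_0,\dots,W_{m-1})\in[0,1]^m$
{\em spread\/} if $W_0=0$ and some $d$ of its other coordinates are independent
and uniform on intervals of length $1/(md)$. The next two lemmas are proved in
Section~\ref{sec:lemmas}.

\begin{lemma}[Slice Lemma]\label{lem:slice}
Fix $\delta>0$. There is a sequence $r_n=o(n)$ with the following property. For
each cell $\Gamma\subseteq[m]^n$, there are a nonrandom $\theta\in\R^k$ and a
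spread vector $W$ such that, for all $x\in\Gamma$ and all values of $W$,
\begin{equation}\label{eq:slice}
G(\theta,x)+\log\bp(x)+\delta\sum_{t=1}^n(W_{x_t}-W\cdot\bp)
\le\frac{n\delta^2}8+r_n .
\end{equation}
\end{lemma}

\begin{lemma}[Coupling Lemma]\label{lem:coupling}
Let $W$ be spread, and let $X$ be any random element of $[m]^n$, with states
$Z_t$. Let $\nu_t(z)$ be the distribution of $X_t$ given $Z_{t-1}=z$, and put
$\rho_t=\E\|\nu_t(Z_{t-1})-\bp\|_1$. There is a random input $X'$, with states
$Z'_t$, defined jointly with $W$, such that for each $t$ the pair
$(Z'_{t-1},X'_t)$ has the same distribution as $(Z_{t-1},X_t)$, and
\[
\E\bigl[W_{X'_t}-W\cdot\bp\bigr]\ge
\frac{\eta^2}{2em}\,2^{-H(Z_{t-1})/d}-2\rho_t .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma=\frac{\eta^2}{2em}2^{-\mu/d}$ and $\delta=4\gamma$. Let $X$ consist
of $n$ independent rolls with distribution $\bp$. For a cell $\Gamma$, take
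$\theta$ and $W$ from Lemma~\ref{lem:slice}, and apply Lemma~\ref{lem:coupling}
to $X$ conditioned on $\Gamma$. Write $\rho_t(\Gamma)$ for the corresponding
value of $\rho_t$.

At a checkpoint, $Z'_t$ has the same one-point distribution as $Z_t$ given
$\Gamma$. So $X'\in\Gamma$ with probability one, and \eqref{eq:slice} applies to
$X'$. Moreover, $G(\theta,x)+\log\bp(x)$ is a sum over $t$ of functions of
$(t,z_{t-1},x_t)$. Its expectation is therefore the same for $X'$ as for $X$
given $\Gamma$. Taking expectations in \eqref{eq:slice} and using \eqref{eq:G},
\begin{equation}\label{eq:cell}
\E\bigl[\,|\Psi'(X)|+\log\bp(X)\bigm|\Gamma\,\bigr]
+\delta\sum_{t=1}^n\Bigl(\frac{\eta^2}{2em}2^{-H(Z_{t-1}\mid X\in\Gamma)/d}
-2\rho_t(\Gamma)\Bigr)\le\frac{n\delta^2}8+r_n .
\end{equation}

Now average over the cells, with their probabilities, and write
$\sigma=\sigma(X)$. The first term becomes $-nL_n$. By Jensen's inequality, the
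average of $2^{-H(Z_{t-1}\mid X\in\Gamma)/d}$ is at least
$2^{-H(Z_{t-1}\mid\sigma)/d}\ge2^{-\mu/d}$. By the inequalities of Pinsker and
Jensen, the average of $\rho_t(\Gamma)$ is at most
$\sqrt{2I(X_t;\sigma,Z_{t-1})}$. Since the rolls are independent and there are
at most $\sqrt n$ checkpoints,
\[
\sum_{t}I(X_t;\sigma,Z_{t-1})\le\sum_tI(X_t;\sigma,X_1,\dots,X_{t-1})
=I(X;\sigma)\le\sqrt n\,\log|\cZ| .
\]
By the Cauchy--Schwarz inequality, the averages of the $\rho_t(\Gamma)$ thus sum
to $O(n^{3/4})$. Dividing the averaged \eqref{eq:cell} by $n$, we obtain
\[
L_n\ge\delta\gamma-\frac{\delta^2}8-o(1)=2\gamma^2-o(1)
=\frac{\eta^4}{2e^2m^2}\,2^{-2\mu/d}-o(1).
\]
Finally, $2e^2<15$ and $\mu\le\log|\cZ|$.
\end{proof}

\section{Constructions}
This section proves Theorem~\ref{thm:upper}. Implied constants depend only on
$m$ and $\eta$.

\subsection{Removing $k$ Faces with a Tree}
Take a binary tree whose $k+1$ leaves are the faces $d,\dots,m-1$, and let
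$\Phi_1,\dots,\Phi_k$ be the functions of its internal nodes. Let $y$ be
obtained from $x$ by replacing each $x_t$ with $\min(x_t,d)$. Given a 0-coin
binarization for $d+1$ faces, with output $F$, put $\Phi_0(x)=F(y)$. This
machine needs no states besides those of $F$.

Within an equiprobable set, $x$ is specified by choosing, independently, an
arrangement of $y$ and an arrangement of the subsequence of symbols $\ge d$. By
the structure lemma, if $x$ is uniform on the set, then
$y,\Phi_1(x),\dots,\Phi_k(x)$ are independent and uniform on equiprobable sets.
So $F(y)$ and the $\Psi(\Phi_i(x))$ are independent, and each is uniform given
its length. Their concatenation is then uniform given its length, and we have a
$k$-coin binarization.

Given its length, which is binomial with parameters $n$ and $P_i$, the sequence
$\Phi_i(X)$ consists of independent tosses with distribution $\pi_i$. If $\Psi$
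is asymptotically optimal, it therefore yields $nP_iH(\pi_i)+o(n)$ bits on
average. By the leaf entropy theorem and the chain rule,
\[
H(X_1)=H(\min(X_1,d))+\sum_{i=1}^kP_iH(\pi_i).
\]
Hence the loss differs by $o(1)$ from the loss of $F$ on the smaller die, whose
probabilities are still at least $\eta$. So we may assume for the rest of this
section that $k=0$ and $m=d+1$. We write $F=\Phi_0$ and $\bp'=(p_1,\dots,p_d)$.

\subsection{Bundles and Frames}
The {\em count vector\/} of an input lists its numbers of occurrences of the
faces $1,\dots,d$. A {\em bundle\/} is a set of inputs, all of the same length
and count vector, that $F$ maps bijectively onto $\{0,1\}^\ell$ for some
$\ell\ge0$. Our machines maintain a partition of $[m]^n$ into bundles at every
time $n$. Given the bundle $A_n$ that contains the input, the input is uniform
on $A_n$. So $F$ is extracting, and
\begin{equation}\label{eq:bundle}
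nL_n=H(X_1\dots X_n)-\E\log|A_n|=H(A_n).
\end{equation}
Each machine restarts after a fixed period of $P$ rolls. A product of bundles is
a bundle, so it suffices to describe one period, and $L_n\to H(A_P)/P$. There
are finitely many transitions in a period, so a bound $B$ exists.

A {\em frame\/} is a nonempty family of disjoint bundles of inputs of one length,
carrying distinct labels $(\tau,j)\in\mathbb Z^d\times\mathbb Z$. We require
that, for some offsets $\tau_0$ and $j_0$, the bundle labeled $(\tau,j)$ have
count vector $\tau_0+\tau$ and size $2^{j_0+j}$. We call $\tau$ its {\em
position}. The {\em profile\/} of the frame is
\[
\psi(\tau)=\sum_{j:\ (\tau,j)\text{ is a label}}2^j ,
\]
and it determines the set of labels. Given that the input lies in the frame at
position $\tau$,
\begin{equation}\label{eq:label}
\Pr\bigl(\text{the label is }(\tau,j)\bigr)=2^j/\psi(\tau).
\end{equation}

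An {\em Elias step\/} is the binary addition of~\cite{BCG}, applied to a frame.
Extend each bundle by each of the $m$ possible rolls, where a roll $i\ge1$
increases $\tau_i$ by one and a roll 0 leaves the label unchanged. Then, while
two bundles have the same label $(\tau,j)$, append 0 to the outputs of one and 1
to the outputs of the other, and give their union the label $(\tau,j+1)$. The
merges are made in a fixed order that depends only on the old labels and the
rolls. The result is again a frame. The new label of an input and the bits
written are determined by the old profile, the old label, and the roll. The
offsets are never needed.

After $T$ Elias steps, the profile $\psi$ becomes
$\tau\mapsto\sum_{v}\psi(v)M(\tau-v)$, where $M(\tau)$ is the number of
sequences of length $T$ with count vector $\tau$.

\subsection{A Truncated Machine}
\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
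The period is $T$. Start with the frame whose only bundle holds the empty input
and is labeled $(0,0)$, and perform Elias steps. After step $t$, remove from the
frame every bundle with
\[
\|\tau-t\bp'\|_\infty>\sqrt{2T\ln T}\qquad\text{or}\qquad 2^j<T^{-3}\psi(\tau),
\]
where $\psi$ is the profile before the removal. On a removed bundle the machine
enters an idle state and writes nothing more in this period. The extension of
such a bundle by any fixed sequence is still a bundle.

The profile depends only on $t$, so the state need only be the label or
``idle.'' At each time there are $O((T\log T)^{d/2})$ positions, with at most
$3\log T+1$ labels each. Reusing state names at different times, we get
\[
\log|\cZ|\le\tfrac d2\log T+O(\log\log T).
\]
By Hoeffding's inequality and \eqref{eq:label}, the input is removed at a given
step with probability at most $2dT^{-4}+2T^{-3}$. If it is never removed, its
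label determines $A_T$. Therefore
\[
H(A_T)\le1+\log|\cZ|+O(T^{-2})\cdot T\log m=O(\log T).
\]
By \eqref{eq:bundle}, the limiting loss is $O((\log T)/T)$. Take $T$ to be a
sufficiently large constant times $\eps^{-1}\log(1/\eps)$, rounded up.
\end{proof}

\subsection{A Regenerative Machine}
The truncated machine throws away its whole position every $T$ rolls. To remove
the resulting factor $\log T$ from the loss, we throw away only the leading
digits of the position, which have bounded entropy. The profile then depends on
the discarded digits, and the machine cannot afford to remember them all. We
therefore arrange that, with probability bounded away from zero, the profile is
replaced by one that does not depend on the earlier past. This is in the spirit
of the splitting technique for Markov chains~\cite{Nummelin}.

Let $g$ be a large integer, $T=g^2$, and $Q=\{0,\dots,g-1\}^d$. Apply $T$ Elias
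steps to a frame whose profile $\psi$ is supported in $Q$, and write each
resulting position as $\tau=gu+v$ with $v\in Q$. The bundles with a given $u$,
relabeled $(v,j)$, form a frame with profile
\[
\psi_u(v)=\sum_{v'\in Q}\psi(v')\,M(gu+v-v'),\qquad v\in Q .
\]
Put $N_i=gu_i$ for $1\le i\le d$ and $N_0=T-\sum_{i\ge1}N_i$. Call $u$ {\em
good\/} if all of $N_0,\dots,N_d$ are at least $\eta T/2$, and in that case let
$\alpha_u=(\log(N_0/N_i))_{i=1}^d$.

\begin{lemma}\label{lem:flat}
There is a positive integer $C=C(m,\eta)$ such that, for $g\ge4d/\eta$, every
good $u$, and every profile $\psi$ supported in $Q$, the function $\psi_u$ is
positive on $Q$, and any two values of
\[
\kappa(v)=\floor{\log\psi_u(v)}-\floor{\alpha_u\cdot v},\qquad v\in Q,
\]
differ by at most $C$.
\end{lemma}
\begin{proof}
For integers $N\ge\eta T/2$ and $|w|\le dg\le N/2$, we have
\[
\log(N+w)!-\log N!-w\log N=O(w^2/N)=O(1).
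\]
Apply this to the $d+1$ factorials in the denominator of the multinomial
coefficient $M$. For $v,v'\in Q$, it gives
\[
\log M(gu+v-v')=\log M(gu)+\alpha_u\cdot(v-v')+O(1).
\]
Hence $\log\psi_u(v)=\alpha_u\cdot v+c+O(1)$, where
$c=\log\bigl(M(gu)\sum_{v'}\psi(v')2^{-\alpha_u\cdot v'}\bigr)$ does not depend
on $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
{\em The machine.} A period consists of $T$ rounds of $T+2C$ rolls each. At the
start of each round, the inputs are partitioned into frames with profiles
supported in $Q$. Initially there is one frame, with the single label $(0,0)$.

In a round, the machine performs $T$ Elias steps and arrives at a label
$(gu+v,j)$. It then reads a word $y$ of $2C$ further rolls. If $u$ is good, let
$s(v)=\max_Q\kappa-\kappa(v)$, which lies in $\{0,\dots,C\}$ by
Lemma~\ref{lem:flat}. The round {\em succeeds\/} if
\[
u\text{ is good},\qquad j=\floor{\log\psi_u(v)},\qquad
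y\in\{01,10\}^{s(v)}(01)^{C-s(v)} .
\]
The second condition says that the input is in the largest bundle at its
position. On success, the machine applies \eqref{eq:vN} to the first $s(v)$
pairs of $y$ and outputs the $s(v)$ bits. On failure it outputs nothing for $y$.

Fix the frame at the start of the round and a good $u$. All successful words $y$
have $C$ zeros and $C$ ones. So the successful inputs with a given $v$ form one
bundle, of size
\[
2^{j_0+\floor{\log\psi_u(v)}+s(v)}=2^{j_0+\max\kappa+\floor{\alpha_u\cdot v}} .
\]
Give it the label $(v,\floor{\alpha_u\cdot v})$. These bundles form a frame whose
profile depends {\em only on $u$}. For each $u$, good or not, and each $y$, the
bundles that fail with $y$, extended by $y$ and labeled $(v,j)$, form another
frame if there are any. Its profile is determined by $\psi$, $u$, and $y$. This
defines the frames for the next round. While $y$ is being read, the bundles are
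simply extended by the prefixes of $y$.

The {\em report\/} of a round is $(u,\text{success})$ or $(u,y)$, according as it
succeeds or fails. The reports of the completed rounds identify the frame. The
{\em record\/} is the list of the reports from the latest success onward,
including that success, or of all the reports of the period if none was a
success. The record and the time determine the current profile. So the machine
can be run with a state consisting of the record, the label $(\tau,j)$, and the
part of $y$ read so far. It has finitely many states and does not depend on
$\bp$.

{\em Positions and reports.} Let $\min_jp_j\ge\eta$. After $t\le T$ Elias steps
of a round, $\tau$ is the sum of a point of $Q$ and the count vector of $t$ fresh
rolls. Thus $\E(\tau_i-tp_i)^2=O(g^2)$ for each $i$, and so
\[
H(\tau)\le d\log g+O(1).
\]
Taking $t=T$ also gives $\E(u_i-gp_i)^2=O(1)$. Encode a report by writing each
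$u_i-\floor{gp_i}$ in signed unary, followed by a fixed-length code for its
second entry. This is a prefix code, and in every round the code length has
second moment $O(1)$.

{\em The record.} Condition on all the earlier reports. Each $N_i$ is within
$dg$ of the number of occurrences of face $i$ in the $T$ fresh rolls. By
Chebyshev's inequality, $u$ is good with probability at least $1/2$ when $g$ is
large. Given the position, the input is in the largest bundle with probability
at least $1/2$, by \eqref{eq:label}. Independently, $y=(01)^C$ with probability
at least $\eta^{2C}$. So the round succeeds with conditional probability at
least $\beta=\eta^{2C}/4$.

At a given time, let $R$ be the number of reports in the record, so that
$\Pr(R\ge i)\le(1-\beta)^{i-1}$. Let $\Lambda_i$ be the code length of the $i$th
latest report of the period, or 0 if there is none. Listing the reports of the
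record from latest to earliest gives a prefix code for it, since the list stops
at the first success or at the start of the period. By the Cauchy--Schwarz
inequality,
\[
H(\text{record})\le\sum_{i\ge1}\E\bigl[\Lambda_i\mathbf 1_{R\ge i}\bigr]
\le\sum_{i\ge1}\sqrt{\E\Lambda_i^2}\,(1-\beta)^{(i-1)/2}=O(1).
\]

{\em State entropy and loss.} Given the time, the record, and $\tau$, the number
$j$ is determined by the rank of its bundle in decreasing order of size. By
\eqref{eq:label}, rank $i$ has probability at most $2^{1-i}$, so the rank has
entropy $O(1)$. The prefix of $y$ has entropy at most $2C\log m$. Altogether,
\[
\mu\le d\log g+O(1).
\]
At the end of the period, the bundle is determined by the $T$ reports and the
final label. Its entropy is therefore $O(T)+d\log g=O(T)$. The period has more
than $T^2$ rolls, so by \eqref{eq:bundle} the limiting loss is
$O(1/T)=O(g^{-2})$. Take $g$ to be a sufficiently large constant times
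$\eps^{-1/2}$, rounded up.
\end{proof}

\section{The Slice Lemma and the Coupling Lemma}\label{sec:lemmas}

\begin{proof}[Proof of the Slice Lemma]
Let $n_j$ be the number of $j$'s in $x$, and put
\[
c(x)=(n_0,\dots,n_{m-1},\ell,a_1,b_1,\dots,a_k,b_k).
\]
Fix a positive distribution $\bq$. We can write
$G(\theta,x)+\log\bq(x)=F_\bq(\theta,c(x))$, where $F_\bq(\theta,c)$ is linear in
$c$ and, for $c\ge0$, convex in $\theta$. For real $c\ge0$,
\[
f_\bq(c):=\inf_\theta F_\bq(\theta,c)
=\ell+\sum_{i=1}^k\varphi(a_i,b_i)+\sum_jn_j\log q_j ,
\]
where $\varphi(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. The function $f_\bq$ is
continuous and homogeneous of degree one. Error terms below may depend on the
machine and on $\bq$, but not on the input or the cell.

{\em Step 1: a bound for each input.} We claim that $f_\bq(c(x))\le O(\log n)$
for every $x\in[m]^n$. For $k=0$ this follows from \eqref{eq:basic}. For
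$k\ge1$, we choose a procedure $\Psi$ to suit $x$. In each binary equiprobable
set $S$ with $|S|\ge2k$, take a subset of size $2^{\floor{\log|S|}}>k$ that
contains those of $\Phi_1(x),\dots,\Phi_k(x)$ that lie in $S$. Map this subset
bijectively onto $\{0,1\}^{\floor{\log|S|}}$, and map all the remaining binary
sequences to the empty word. This $\Psi$ is 2-extracting, and
\[
|\Psi(\Phi_i(x))|\ge\log\binom{a_i+b_i}{a_i}-\log(2k)
\ge\varphi(a_i,b_i)-\log\bigl(2k(Bn+1)\bigr).
\]
Here we used $\binom{a+b}a\ge2^{\varphi(a,b)}/(a+b+1)$. By
Definition~\ref{def:bin}, $\Psi'$ is extracting, and \eqref{eq:basic} applied to
$\Psi'$ proves the claim.

{\em Step 2: one $\theta$ for a whole cell.} The checkpoints cut an input into
$O(\sqrt n)$ segments of length $O(\sqrt n)$. A cell $\Gamma$ fixes the states
at the cuts. It is therefore a Cartesian product of sets of segments, and on
$\Gamma$ the vector $c(x)$ is a sum of contributions of norm $O(\sqrt n)$, each
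depending on one segment only.

Let $K$ be the convex hull of $c(\Gamma)$. A point $\bar c\in K$ is the mean of
$c(x)$ under some distribution on $\Gamma$. Replace this distribution by the
product of its marginals on the segments. The product is supported on $\Gamma$,
the mean is unchanged, and now $\E\|c(x)-\bar c\|_2^2=O(n^{3/2})$. So some
$x\in\Gamma$ satisfies $\|c(x)-\bar c\|_2=O(n^{3/4})$. (This is the usual
probabilistic proof that a sum of many small sets is nearly convex.) The points
$c(x)/n$ and $\bar c/n$ lie in a fixed compact set, on which $f_\bq$ is uniformly
continuous. By homogeneity and Step 1, $\max_Kf_\bq\le o(n)$.

The minimax theorem~\cite{Sion} allows an infimum and a maximum to be exchanged
for a continuous function that is convex in one variable, ranging over a convex
set, and concave in the other, ranging over a compact convex set. Thus
$\inf_\theta\max_{c\in K}F_\bq(\theta,c)=\max_Kf_\bq$. Choosing $\theta_\bq$ to
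attain the infimum within 1, we have
\begin{equation}\label{eq:minimax}
G(\theta_\bq,x)+\log\bq(x)\le o(n)\qquad\text{for all }x\in\Gamma .
\end{equation}

{\em Step 3: a simplex of perturbations.} Let
\[
\Delta=\Bigl\{w\in[0,1]^m: w_0=0,\ \sum_jw_j\le1\Bigr\}.
\]
For each of the $m$ vertices $w$ of this simplex, let $\bq^w$ be the
distribution proportional to $(p_j2^{\delta w_j})_j$. Hoeffding's lemma gives
$\log\sum_jp_j2^{\delta w_j}\le\delta\,w\cdot\bp+\delta^2/8$. Put
$\theta(w)=\theta_{\bq^w}$. Then \eqref{eq:minimax} yields, for all $x\in\Gamma$,
\begin{equation}\label{eq:simplex}
G(\theta(w),x)+\log\bp(x)+\delta\sum_t(w_{x_t}-w\cdot\bp)
\le\frac{n\delta^2}8+r_n ,
\end{equation}
where $r_n=o(n)$ is the largest of the $m$ error terms. Extend $\theta(w)$ from
the vertices to an affine map $\Delta\to\R^k$. The left side of
\eqref{eq:simplex} is then convex in $w$, so \eqref{eq:simplex} holds on all of
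$\Delta$.

{\em Step 4: a slice on which $\theta$ is constant.} In the coordinates
$(w_1,\dots,w_{m-1})$, the linear part of $\theta(w)$ has a kernel of dimension
at least $m-1-k=d$. Let $V$ be an $(m-1)\times d$ matrix of rank $d$ with columns
in this kernel. Choose a set $J$ of $d$ rows for which the square submatrix $V_J$
has the largest determinant in absolute value. The matrix $VV_J^{-1}$ is the
identity on the rows $J$, and by Cramer's rule its entries lie in $[-1,1]$. Let
$U$ be uniform on $[-\frac1{2md},\frac1{2md}]^d$, and put $W_0=0$ and
\[
(W_1,\dots,W_{m-1})=\Bigl(\frac1{2m},\dots,\frac1{2m}\Bigr)+VV_J^{-1}U .
\]
Every $W_j$ lies in $[0,1/m]$, so $W\in\Delta$. The vector $W$ is spread and
$\theta(W)$ is constant. Hence \eqref{eq:simplex} gives \eqref{eq:slice}.
\end{proof}

\begin{proof}[Proof of the Coupling Lemma]
Let $J$ index the $d$ independent uniform coordinates of $W$. We construct $X'$
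one roll at a time. Suppose that $X'_1,\dots,X'_{t-1}$ have been defined and that
$Z'=Z'_{t-1}$ is distributed as $Z_{t-1}$, as is the case for $t=1$. Write
$\nu=\nu_t(Z')$, with coordinates $\nu(0),\dots,\nu(m-1)$. For $j\in J$, let
$\med_j(z)$ be a median of $W_j$ given $Z'=z$, and put
\[
\xi_j=\operatorname{sign}\bigl(W_j-\med_j(Z')\bigr).
\]
Since $W_j$ has no atoms and $Z'$ takes finitely many values,
$\E[\xi_j\mid Z']=0$.

Given $W$ and the past, draw $X'_t$ from the distribution obtained from $\nu$ by
moving the signed mass $\nu(0)\nu(j)\xi_j$ from face 0 to face $j$, for each
$j\in J$. The changed probabilities are
\[
\nu(j)\bigl(1+\nu(0)\xi_j\bigr)\ge0\quad(j\in J)\qquad\text{and}\qquad
\nu(0)\Bigl(1-\sum_{j\in J}\nu(j)\xi_j\Bigr)\ge0 .
\]
Given $Z'$ alone, the moved masses have mean zero. So $(Z',X'_t)$ is distributed
as $(Z_{t-1},X_t)$. In particular $Z'_t$ is distributed as $Z_t$, and the
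construction can continue.

Using $W_0=0$ and $\E[\xi_j\mid Z']=0$,
\[
\E\,W_{X'_t}=\E[W\cdot\nu]+\sum_{j\in J}\E\bigl[\nu(0)\nu(j)\,\xi_jW_j\bigr]
=\E[W\cdot\nu]+\sum_{j\in J}\E\bigl[\nu(0)\nu(j)\,|W_j-\med_j(Z')|\bigr].
\]
The coordinates of $W$ and their medians lie in $[0,1]$, and
$\sum_{j\in J}|\nu(0)\nu(j)-p_0p_j|\le\|\nu-\bp\|_1$. Replacing $\nu$ by $\bp$
therefore changes the right side by at most $2\rho_t$. With
$D_j=\E|W_j-\med_j(Z')|$, we get
\begin{equation}\label{eq:gain}
\E\bigl[W_{X'_t}-W\cdot\bp\bigr]\ge\eta^2\sum_{j\in J}D_j-2\rho_t .
\end{equation}

It remains to show that a state of small entropy cannot locate $W$. This is
Shannon's lower bound in rate-distortion theory~\cite{CT}. Let $h$ denote
differential entropy, and recall that $h(Y)\le\log(2e\,\E|Y|)$ for a real random
variable $Y$ with a density. For $W_J=(W_j)_{j\in J}$,
\begin{align*}
-d\log(md)-H(Z')&\le h(W_J)-I(W_J;Z')=h(W_J\mid Z')\\
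&\le\sum_{j\in J}h\bigl(W_j-\med_j(Z')\bigr)
\le\sum_{j\in J}\log(2eD_j)\le d\log\Bigl(\frac{2e}d\sum_{j\in J}D_j\Bigr).
\end{align*}
Thus $\sum_{j\in J}D_j\ge2^{-H(Z_{t-1})/d}/(2em)$, and \eqref{eq:gain} completes
the proof.
\end{proof}

\section{Remarks}
\subsection{One Coin for One Parameter}
A die has $m-1$ free parameters. Our theorems say that a call to $\Psi$ can take
care of one of them and no more, and that each remaining parameter costs
$\frac12\log(1/\eps)$ bits of state entropy. This resembles Rissanen's cost of
$\frac12\log n$ bits per parameter in universal coding~\cite{Rissanen}. His bound
allows an exceptional set of sources. Theorem~\ref{thm:lower} has no exceptions
among positive distributions, because a machine tuned to one die must still be
unbiased for its neighbors.

\subsection{The Black Box}
The requirement that a binarization work for every $\Psi$ was used in Step 1 of
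the slice lemma, and it cannot be dropped. Encode the face $j$ as
$\phi(j)=0^j10^{m-1-j}$. All the words in $\phi([m]^n)$ lie in one binary
equiprobable set. On these words, let $\Psi$ decode its input and apply the
$m$-ary method of Elias. On what remains of each binary equiprobable set, let it
apply Elias's rule to that remainder: split the remainder into parts whose sizes
are distinct powers of two, and output the index within the part. The inputs of
each length are split into polynomially many bundles, so $\Psi$ is 2-extracting
and, by \eqref{eq:bundle}, asymptotically optimal. One call to this particular
$\Psi$ extracts the full entropy of the die.

\subsection{Direct Output}
The binarizations of~\cite{ZB,Pae} have no tape $\Phi_0$, and
Theorem~\ref{thm:lower} applies to such machines as a special case. In our
constructions, $\Phi_0$ can be passed through $\Psi$ as one more coin. Given its
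length it is a sequence of fair bits, so the result is still extracting, and an
asymptotically optimal $\Psi$ preserves the rate. Thus, if direct output is
forbidden and $1\le k\le m-2$ calls are allowed, the least state entropy lies
between $\frac{m-1-k}2\log(1/\eps)-O(1)$ and $\frac{m-k}2\log(1/\eps)+O(1)$. We
have not determined it in that model.

\subsection{The Clock and the Number of States}
Theorem~\ref{thm:lower} holds in particular for machines without a clock. The
machine of Theorem~\ref{thm:upper}(b) can keep its own clock with
$\log(1/\eps)+O(\log\log(1/\eps))$ additional bits, whatever the number of calls.

The machine of Theorem~\ref{thm:upper}(a) serves all dice with $\min_jp_j\ge\eta$
at once, but only its state entropy is small, not its number of states. We do
not know the least number of states of a single $k$-coin binarization that has
loss $\eps$ on all these dice, nor whether the $\log\log$ term in
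Theorem~\ref{thm:upper}(b) is necessary.

\end{document}
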